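\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mthm}{Main result}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\go}{\rightsquigarrow}
\newcommand{\goin}[1]{\overset{#1}{\rightsquigarrow}}

\begin{document}
\title[Controllability of the NLS via a uniform source term]{Controllability of the periodic cubic Schr\"odinger equation via a spatially uniform source term, up to symmetry and momentum}
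\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the cubic Schr\"odinger equation in $H^s(\T^d)$, $s>d/2$, with an additive control which need not be saturating. The extreme case is one real function of time, acting uniformly in space. Such a control preserves the momentum and each Euclidean symmetry of the initial state. We prove that these are the only obstructions to approximate controllability, for every initial state, every dimension and every time. From each initial state without symmetry this single control gives controllability in all finite-dimensional projections, and an attainable set which is dense in $H^\sigma$ for $\sigma<1/2$, though not for $\sigma=1/2$. We also determine the closures of the attainable sets for every nonempty finite set of controlled Fourier modes.
\end{abstract}
\maketitle

\section{Introduction}

Geometric control theory offers a way of steering a nonlinear PDE with few controls. The nonlinearity combines the controlled directions into new ones. If repeated combination produces a dense subspace, the control is called saturating, and one can hope to reach a dense set of states. This scheme was introduced for the equations of fluid motion in \cite{AS05,AS06}. Sarychev \cite{Sar} applied it to the cubic Schr\"odinger equation (NLS)
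\begin{equation}\label{nls}
-i\partial_tu+\Delta u=|u|^2u+V(t,x),\qquad u|_{t=0}=u^0,
\end{equation}
on $\T^d=\R^d/2\pi\Z^d$, with the source term
\begin{equation}\label{modes}
V(t,x)=\sum_{k\in\cK}v_k(t)e^{ik\cdot x},\qquad v_k(t)\in\C .
\end{equation}
He found saturating sets $\cK$ of $2^d$ modes. They give approximate controllability in $H^s(\T^d)$, $s>d/2$, and controllability in finite-dimensional projections.

In this paper we ask what can be attained when $\cK$ is \emph{not} saturating. The poorest source term of all is a real force which is uniform in space,
\begin{equation}\label{unif}
V(t,x)=v(t)\in\R .
\end{equation}
It generates no new modes, and if $u^0$ is constant in $x$, then the solution stays constant in $x$. But this says nothing about other initial states. The force acts on the nonzero modes of the solution through the cubic term, and the solution itself may supply the spatial structure which the force lacks.

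For a given $u^0\in H^s(\T^d)$ and a given time $T>0$ we therefore set the problems of:
\begin{enumerate}
\item finding the closure of the attainable set;
\item finding the image of the attainable set under each finite-dimensional projection.
\end{enumerate}

We solve both problems for every $u^0$. Under \eqref{unif} the solution keeps the momentum and the Euclidean symmetries of $u^0$, and we show that nothing else restricts the closure of the attainable set. In particular, from each initial state without symmetry \emph{one real control} gives controllability in all finite-dimensional projections and a dense attainable set in $L^2$, whatever the dimension.

The precise statements are in the next Section. The first main result covers every finite-dimensional space of source terms which contains the function $1$. The second one covers \eqref{modes} with an arbitrary nonempty finite set $\cK$.

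\section{Cubic Schr\"odinger equation on $\T^d$; problem setting and main results}

\subsection{Attainable sets and obstructions: definitions}

\subsubsection{Attainable sets}
Throughout the paper $d\ge1$, $s>d/2$, and $H=H^s(\T^d;\C)$ is regarded as a real Hilbert space. Let $\cF\subset H$ be a finite-dimensional real subspace. The \emph{attainable set} $\cA_{T,u^0}$ consists of the end-points $u(T)$ of the mild solutions of \eqref{nls} which exist on $[0,T]$, with $V\in L^\infty(0,T;\cF)$. No global existence theorem is used below; the existence of the solutions which we construct is a part of the proofs.

The equation is \emph{approximately controllable} from $u^0$ in time $T$ if $\cA_{T,u^0}$ is dense in $H$. It is \emph{controllable in finite-dimensional projections} from $u^0$ in time $T$ if $\Pi(\cA_{T,u^0})=\Pi(H)$ for each continuous real-linear map $\Pi$ of finite rank.

\subsubsection{Symmetries}
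We view the elements of $H$ as periodic functions on $\R^d$. Let $\Gamma=\Gamma(u^0,\cF)$ be the group of all Euclidean motions $\gamma x=Ox+c$, $O\in\mathrm O(d)$, such that
\[
u^0\circ\gamma=u^0,\qquad \phi\circ\gamma=\phi\quad\text{for all }\phi\in\cF .
\]
Let $H_\Gamma$ be the space of $\Gamma$-invariant elements of $H$. A motion $\gamma\in\Gamma$ need not define a map of the torus. For instance, $\cos(2x_1+x_2)+\cos(x_1-2x_2)$ is invariant under the reflection which exchanges $(2,1)$ and $(1,-2)$.

A state is \emph{asymmetric} if the only Euclidean motions which preserve it are the translations by $2\pi\Z^d$. An example is $\sum_{j=1}^d je^{ix_j}$. The asymmetric states contain an open dense subset of $H$ (see Section~\ref{sec:modes}).

\subsubsection{Momentum}
The momentum $P(u)=\sum_k k|\hat u(k)|^2\in\R^d$ is continuous on $H$, since $s>1/2$. Put
\begin{gather*}
\ft=\{a\in\R^d\mid a\cdot\nabla\phi=0\ \text{for all }\phi\in\cF\},\\
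\cM(u^0,\cF)=\{u\in H_\Gamma\mid a\cdot P(u)=a\cdot P(u^0)\ \text{for all }a\in\ft\}.
\end{gather*}

\subsection{Main results}

\begin{mthm}[symmetry and momentum are the only obstructions]\label{main1}
Let the finite-dimensional real subspace $\cF\subset H$ contain the constant function $1$. Then for each $u^0\in H$ and each $T>0$:

i) the closure of $\cA_{T,u^0}$ in $H$ equals $\cM(u^0,\cF)$;

ii) $\Pi(\cA_{T,u^0})=\Pi(H_\Gamma)$ for each continuous real-linear map $\Pi$ of finite rank on $H$.
\end{mthm}

\begin{corollary}[one real uniform control]\label{cor}
Let the source term be \eqref{unif} and let $T>0$. If $u^0\in H$ is asymmetric, then:

i) the closure of $\cA_{T,u^0}$ in $H$ is $\{u\mid P(u)=P(u^0)\}$;

ii) the equation is controllable in finite-dimensional projections from $u^0$ in time $T$;

iii) $\cA_{T,u^0}$ is dense in $H^\sigma(\T^d)$ for each $\sigma<1/2$, and is not dense in $H^{1/2}(\T^d)$.

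\noindent If $u^0$ is not asymmetric, then ii) fails and $\cA_{T,u^0}$ is not dense in $L^2(\T^d)$.
\end{corollary}

Now let $\cK\subset\Z^d$ be finite and nonempty. Fix $k_0\in\cK$ and put
\begin{gather*}
\cF_0=\mathrm{Span}_\C\{e^{i(k-k_0)\cdot x}\mid k\in\cK\},\\
(\cG_tw)(x)=e^{i(k_0\cdot x+|k_0|^2t)}w(x+2tk_0).
\end{gather*}
Let $\Lambda_\cK$ be the subgroup of $\Z^d$ generated by the differences of the elements of $\cK$.

\begin{mthm}[arbitrary set of controlled modes]\label{main2}
For the source term \eqref{modes}, each $u^0\in H$ and each $T>0$,
\[
\overline{\cA_{T,u^0}}=\cG_T\,\cM(\cG_0^{-1}u^0,\cF_0),\qquad
\Pi(\cA_{T,u^0})=\Pi(\cG_TH_\Gamma),
\]
where $\Gamma=\Gamma(\cG_0^{-1}u^0,\cF_0)$ and $\Pi$ is any continuous real-linear map of finite rank. Consequently, in each time $T>0$:

i) for every $\cK$, even a single mode, the equation is controllable in finite-dimensional projections from an open dense set of initial states;

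ii) it is approximately controllable in $H$ from some initial state if and only if $\Lambda_\cK$ has rank $d$, and then it is so from an open dense set of initial states;

iii) it is approximately controllable in $H$ from all initial states if and only if $\Lambda_\cK=\Z^d$.
\end{mthm}

\begin{remark}
Item iii) is a criterion of the usual saturation type (compare \cite{Ner}) and is included for completeness. The proofs do not depend on the sign of the cubic term. They use large controls, and we give no estimate of their size.
\end{remark}

\section{Outline of the approach: non-constant Lie extensions, shears, saturating states. Other approaches}

Saturation arguments extend a control system by \emph{constant} vector fields. For \eqref{unif} these can only be the functions which are constant in $x$, as one sees by starting from $u^0=0$. We therefore extend the system by Hamiltonian vector fields which depend on the state. Write $u=q+ip$. The proof has three steps.

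First, a large uniform background makes available the group $SL_2(\R)$, acting on the values $(q(x),p(x))$, and a field which cancels the cubic term. Fast rotation along a thin ellipse then accelerates the free Schr\"odinger flow by any factor, without loss of derivatives. This allows us to act separately on the components $q_\lambda$ of $q$ in the eigenspaces of $-\Delta$. We obtain in arbitrarily short time the \emph{shears} $(q,p)\mapsto(q,p+F'(q))$ for a large class of potentials $F$, among them the integrals of all polynomials in the $q_\lambda$.

Second, we call $q$ \emph{saturating} if finitely many of the functions $q_\lambda$ separate some point from all the others, up to $\Gamma$, and are nondegenerate at that point. For such $q$ we show that a variation of $q$ which changes none of the potentials is an infinitesimal translation. By duality, the shears can move $p$ in every direction allowed by the symmetries and the momentum. Three moves of this kind lead from a saturating state to any neighborhood of the target.

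Third, we must reach a saturating state from $u^0$, which may be rough or degenerate. We minimize the number of points in a regular fiber of the map $x\mapsto(q_\lambda(x))$. At a minimum, the maps between the sheets of the fiber turn out to be isometries, and hence symmetries of $u^0$.

We end the Section with the related work and the origin of the tools.
\begin{itemize}
\item Short-time limits of large translations are the standard tool of saturation; see \cite{JK} in finite dimension and \cite{GHM,Ner} for PDEs. For the NLS with finite-dimensional additive control, the most general result known to us is due to Buffe, Duca and Parada \cite[Theorem~1.5]{BDP}. It holds on closed manifolds and for more general powers, with $\cF=\mathrm{Span}_\C\{1,V_1,\dots,V_m\}$, under the assumption that $(V_1,\dots,V_m)$ is an embedding. Saturating source terms also underlie the mixing results \cite{CXZ,LLS}. We know of no earlier description of the attainable sets in the non-saturating case.
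\item State-dependent extensions are natural in bilinear control, and Lemma~\ref{prod} is a version of the conjugation argument of \cite{DN,BP}. Pozzoli \cite{Poz} uses such an argument to control a bilinear wave equation from a dense set of initial states. In these works the control potentials themselves carry spatial structure.
\item The acceleration of quadratic Hamiltonians by squeezing is known in quantum control as Hamiltonian amplification \cite{ABBCR}. Lemma~\ref{accel} is a form of it which is bounded uniformly in the frequency.
\item The principle that algebras of functions which are stable under the Laplacian come from symmetries, in a generalized sense, is developed in \cite{MR,LMR}. Section~\ref{sec:sat} is in this spirit, but uses no result of that theory.
\item The passage from approximation of compact families to exact controllability in projections, by a topological argument, follows \cite{AS06,Sar}.
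\end{itemize}

\section{Preliminaries on trajectories, invariants and limits}\label{sec:prel}

Put $A=-\Delta$ and $N(u)=i|u|^2u$. Then \eqref{nls} reads
\[
\dot u=iAu+N(u)+iV .
\]
The operators $e^{itA}$ are isometries of $H$ and are $2\pi$-periodic in $t$. We call the integers $\lambda\ge0$ \emph{levels}, denote by $\pi_\lambda$ the projection onto the modes with $|k|^2=\lambda$, and write $u_\lambda=\pi_\lambda u$. The \emph{spectrum} of $u$ is the set $\{k\mid\hat u(k)\ne0\}$. Integrals and the $L^2$ pairing $\langle\cdot,\cdot\rangle$ refer to the normalized Lebesgue measure.

Since $H$ is a Banach algebra, the contraction principle and the Gronwall inequality give the following standard facts. The pairs $(u^0,V)\in H\times L^1(0,T;H)$ for which a mild solution exists on $[0,T]$ form an open set. On this set the solution is unique and depends continuously on the pair.

\begin{proposition}[invariants]\label{inv}
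Let $u(t)$ be a mild solution with an $\cF$-valued source term. If a Euclidean motion $\gamma$ preserves $u(0)$ and each element of $\cF$, then it preserves $u(t)$. If $a\in\ft$, then $a\cdot P(u(t))$ is constant. In particular $\overline{\cA_{T,u^0}}\subset\cM(u^0,\cF)$.
\end{proposition}

\begin{proof}
Fourier series of the elements of $H$ converge absolutely. By uniqueness of the coefficients, $u$ is invariant under $\gamma x=Ox+c$ if and only if $O^{\mathsf T}$ permutes the spectrum of $u$ and
\begin{equation}\label{four}
\hat u(O^{\mathsf T}k)=e^{ik\cdot c}\,\hat u(k)
\end{equation}
on the spectrum. Thus $u$ is invariant if and only if all the $u_\lambda$ are. The invariant functions form a closed subspace which is preserved by $e^{itA}$ and $N$ and contains $i\cF$. This proves the first claim.

The curve $e^{-itA}u(t)$ is absolutely continuous in $H$ and has the same momentum as $u(t)$. Hence
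\[
\frac d{dt}\,a\cdot P(u)=-2\,\mathrm{Re}\int(a\cdot\nabla\bar u)(|u|^2u+V).
\]
For smooth $u$ the cubic term contributes $-\frac12\int a\cdot\nabla|u|^4=0$, and by density it contributes $0$ for each $u\in H$. The other term vanishes because $a\cdot\nabla V=0$. Finally, $\cM(u^0,\cF)$ is closed.
\end{proof}

A \emph{family} of states is an element of $\mathbf H=C(B;H)$, where $B$ is a compact metric space. A single state is a family for which $B$ is a point. The group $e^{itA}$ is strongly continuous on $\mathbf H$. In the next two lemmas all vector fields are maps $\mathbf H\to\mathbf H$ which are Lipschitzian on bounded sets, and $e^{tX}$ is the local flow of $X$. The proofs are in the Appendix.

\begin{lem}[limit equation]\label{limit}
Let $\eps_j\to0$. Let $X_j\to X$ pointwise, the $X_j$ being equi-Lipschitzian on bounded sets, and let $e^Xw$ be defined. Then for large $j$ the mild solution of $\dot u=i\eps_jAu+X_j(u)$, $u(0)=w$, exists on $[0,1]$, and its end-point tends to $e^Xw$.
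\end{lem}

\begin{lem}[product formula]\label{trotter}
Fix $\eps\in\{0,1\}$ and let $R^X_t$ be the local flow of $\dot u=i\eps Au+X(u)$. If $T>0$ and $R_T^{X+Y}w$ is defined, then $(e^{(T/j)Y}R^X_{T/j})^jw$ is defined for large $j$ and tends to $R_T^{X+Y}w$.
\end{lem}

\section{Extension of control}\label{sec:ext}

In Sections~\ref{sec:ext}, \ref{sec:proof} and \ref{sec:sat} we assume that $1\in\cF$.

\subsection{Admissible vector fields}

\begin{definition}
For families $u,\tilde u\in C(B;H)$ and $T\ge0$ we write $u\goin T\tilde u$ if the following holds. For each $\eps>0$ there are $\tau\in[T,T+\eps]$ and controls $V_b\in L^\infty(0,\tau;\cF)$, continuous in $b\in B$ in the $L^1$-metric, such that for each $b$ the solution starting from $u(b)$ exists on $[0,\tau]$ and ends within $\eps$ of $\tilde u(b)$. For $T=0$ we write $u\go\tilde u$.
\end{definition}

We use two properties of this relation without further mention.

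It is \emph{closed in the target}: if $u\goin{T_j}\tilde u_j$, where $T\le T_j\to T$ and $\tilde u_j\to\tilde u$ in $\mathbf H$, then $u\goin T\tilde u$.

It is \emph{transitive}, and the times add. To see this, choose first the controls for the second leg. By continuous dependence and compactness of $B$ they tolerate a small error in the initial family. Then choose the controls for the first leg with a smaller error.

The relation is not closed in the initial state, since symmetric states are limits of asymmetric ones. For this reason we never regularize the initial state.

\begin{definition}
A continuous map $g:H\to H$ is \emph{attainable} if $u\go g\circ u$ for each family $u$. A continuous polynomial vector field $X$ on $H$ is \emph{admissible} if $u\go e^{\theta X}u$ for each family $u\in C(B;H)$ and each $\theta\in C(B;\R)$ such that $e^{\theta X}u$ is defined. The set of admissible fields is denoted by $\fa$.
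\end{definition}

\begin{lem}[rules of extension]\label{rules}
a) The set $\fa$ is a vector space. It contains the constant fields $i\phi$, $\phi\in\cF$.

b) If a polynomial field is the pointwise limit of a sequence in $\fa$ which is equi-Lipschitzian on bounded sets, then it belongs to $\fa$.

c) If $g$ is a linear automorphism of $H$, both $g$ and $g^{-1}$ are attainable, and $X\in\fa$, then $g^{-1}\circ X\circ g\in\fa$.

d) Let $Y=\sum_{j=1}^m\theta_jX_j$ with $X_j\in\fa$ and $\theta_j\in C(B;\R)$. If $u(t)$, $t\in[0,T]$, is a mild solution in $\mathbf H$ of the extended equation
\begin{equation}\label{ext}
\dot u=iAu+N(u)+Y(u),
\end{equation}
then $u(0)\goin Tu(T)$.
\end{lem}

\begin{proof}
Lemma~\ref{trotter} with $\eps=0$ and induction on $m$ show that $u\go e^Yu$ whenever the latter is defined. Hence $\fa$ is a vector space. The zero control gives $u\goin tR^N_tu$, so Lemma~\ref{trotter} with $\eps=1$ yields d).

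Apply the control $V=\eps^{-1}\theta\phi$ on $[0,\eps]$. After rescaling time the equation becomes $\dot u=i\eps Au+\eps N(u)+i\theta\phi$, and Lemma~\ref{limit} shows that $i\phi\in\fa$. In b) the convergence is uniform on compact sets, so Lemma~\ref{limit} applies with $\eps_j=0$. In c) the flow of the new field is $g^{-1}e^{tX}g$.
\end{proof}

\subsection{Pointwise Hamiltonian fields}

We identify $u=q+ip$ with $(q,p)\in E\times E$, where $E=H^s(\T^d;\R)$. A real polynomial $h$ of two variables defines the field $X_h=(-\partial_ph,\partial_qh)$, which acts pointwise in $x$. For example, $N=X_h$ with $h=(q^2+p^2)^2/4$.

\begin{lem}\label{cubic}
The fields $X_h$ with $\deg h\le3$ are admissible. Each $g\in SL_2(\R)$, acting pointwise, is attainable.
\end{lem}

\begin{proof}
For $c\in\C$ we have $N(z+c)=N(z)+N_2(c,z)+N_1(c,z)+N(c)$, where
\[
N_1(c,z)=i(2|c|^2z+c^2\bar z),\qquad N_2(c,z)=i(2c|z|^2+\bar cz^2).
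\]
Suppose that the constant field $c$ is admissible. Take $\beta\in C(B;\R)$, $r>0$ and $j\in\{1,2,3\}$. Translate by $r\beta c$, follow \eqref{ext} during the time $r^{-j}$, and translate back. Since $Ac=0$, the result is the time-one map of the equation
\begin{multline*}
\dot z=r^{-j}\big(iAz+N(z)+r\beta N_2(c,z)+r^2\beta^2N_1(c,z)\\
+r^3\beta^3N(c)+Y(z+r\beta c)\big).
\end{multline*}
We let $r\to\infty$ and use Lemma~\ref{limit} three times.

Take $j=3$, $c=i$, $Y=0$ and $\beta=\theta^{1/3}$. We get $N(i)=-1\in\fa$. So all the constants $c\in\C$ are admissible.

Take $j=2$ and $Y=-r^3\beta^3N(c)$. We get $u\go e^{\beta^2N_1(c,\cdot)}u$. The square of the real-linear map $N_1(c,\cdot)$ is $-3|c|^4\,\mathrm{Id}$, so its flow is periodic. Taking for $\beta^2$ the sum of $\theta$ and a large multiple of the period, we see that $N_1(c,\cdot)\in\fa$. For $c=1,i,e^{i\pi/4}$ these fields have the same span as $iz,\bar z,i\bar z$, which is $\mathfrak{sl}_2(\R)$. This gives the quadratic Hamiltonians and the group $SL_2(\R)$.

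Take $j=1$, $c=1$, $\beta=\theta$ and $Y(u)=-r^3\beta^3N(1)-r^2\beta^2N_1(1,u-r\beta)$. We get $N_2(1,\cdot)\in\fa$. This field is $X_h$ with $h=q(q^2+p^2)$. Now $g^{-1}\circ X_h\circ g=X_{h\circ g}$ for $g\in SL_2(\R)$, and this group acts irreducibly on the real binary forms of each degree. Hence all cubic forms give admissible fields.
\end{proof}

\subsection{Shears}

Consider the continuous polynomials $F:E\to\R$ whose $L^2$-gradient $F'$ is a continuous polynomial map $E\to E$. Let $\cV$ be the vector space of those $F$ for which the field $(0,F'(q))$ is admissible. Conjugation by a quarter turn shows that $(F'(p),0)$ is then admissible too. Thus for $F\in\cV$ the \emph{shears}
\begin{equation}\label{shear}
(q,p)\mapsto(q,p+F'(q)),\qquad(q,p)\mapsto(q+F'(p),p)
\end{equation}
and their inverses are attainable.

\begin{lem}[product of potentials]\label{prod}
Let $L$ be the identity or one of the $\pi_\mu$, and assume that $\langle Lq,q\rangle\in\cV$. If $F,G\in\cV$, then $\langle LF',G'\rangle\in\cV$.
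\end{lem}

\begin{proof}
Add $rF'(q)$ to $p$, then add $r^{-2}\theta Lp$ to $q$, then subtract $rF'(q)$ from $p$. The pair $(q,p)$ goes to
\[
\big(\tilde q,\ p+rF'(q)-rF'(\tilde q)\big),\qquad\tilde q=q+r^{-1}\theta LF'(q)+r^{-2}\theta Lp .
\]
As $r\to\infty$ this tends to $(q,\,p-\theta\,DF'(q)LF'(q))$, uniformly on bounded sets. Since $DF'(q)$ is symmetric, $DF'(q)LF'(q)$ is the gradient of $\frac12\langle LF',F'\rangle$. Polarization completes the proof.
\end{proof}

By Lemma~\ref{cubic}, $\int q^j\in\cV$ for $j\le3$. Lemma~\ref{prod} with $L=\mathrm{Id}$ and $F=\int q^3$ gives $\int q^j\in\cV$ for all $j$, by induction. In particular $X_{q^4}\in\fa$. By irreducibility all quartic forms give admissible fields, and so
\begin{equation}\label{Nadm}
N\in\fa .
\end{equation}

\subsection{Acceleration of the free flow}

\begin{lem}\label{accel}
The map $e^{itA}$ is attainable for each $t\in\R$. Moreover $u\goin Tu$ for each family $u$ and each $T\ge0$.
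\end{lem}

\begin{proof}
By periodicity we may assume that $t>0$. Fix $K>1$ and put $\tau=2t/(K+K^{-1})$. By \eqref{Nadm} we can take $Y=-N+r(-p/K,Kq)$, $r>0$, in \eqref{ext}. This gives the linear system
\[
\dot q=-(A+r/K)p,\qquad\dot p=(A+rK)q .
\]
On the level $\lambda$ its time-$\tau$ map is
\[
\begin{pmatrix}\cos\omega\tau&-\rho^{-1}\sin\omega\tau\\ \rho\sin\omega\tau&\cos\omega\tau\end{pmatrix},
\]
where
\[
\omega=\sqrt{(\lambda+rK)(\lambda+r/K)},\qquad\rho=\sqrt{\frac{\lambda+rK}{\lambda+r/K}}\in[1,K].
\]
These matrices are bounded uniformly in $\lambda$ and $r$. Let $r\to\infty$ with $r\tau\in2\pi\Z$. For each $\lambda$ we have $\rho\to K$ and $(\omega-r)\tau\to t\lambda$. So the time-$\tau$ maps converge strongly, hence uniformly on compact sets, to $g^{-1}e^{itA}g$, where $g=\mathrm{diag}(K^{1/2},K^{-1/2})$. Since $g^{\pm1}$ are attainable, $u\goin\tau e^{itA}u$ for each family $u$. Now let $K\to\infty$, so that $\tau\to0$.

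Finally, $Y=-N$ gives $u\goin Te^{iTA}u$, and $e^{iTA}u\go u$ by the first claim.
\end{proof}

\begin{corollary}[prescribed time]\label{time}
If $u\go\tilde u$, then for all $T,\eps>0$ there are controls on $[0,T]$, continuous in $b$ in the $L^1$-metric, which steer each $u(b)$ to within $\eps$ of $\tilde u(b)$ at time $T$.
\end{corollary}

\begin{proof}
Choose $\eta\in(0,T)$ such that, for all $b$, uncontrolled solutions which start within $\eta$ of $\tilde u(b)$ stay within $\eps$ of it during the time $\eta$. By Lemma~\ref{accel}, $u\goin{T-\eta}\tilde u$. Realize this with accuracy $\eta$, and extend the controls by zero up to the time $T$.
\end{proof}

\subsection{Potentials built from the levels}

For a real polynomial $Q$ in finitely many of the variables $y_0,y_1,\dots$ let $Q[q]=Q(q_0,q_1,\dots)$. This is a trigonometric polynomial. Let $\Psi\subset E$ be the span of the real and imaginary parts of the elements of $\cF$.

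\begin{lem}\label{pot}
For all polynomials $Q$, levels $\mu$ and $\psi\in\Psi$ the space $\cV$ contains
\[
\int Q[q],\qquad\langle\psi,q\rangle,\qquad\langle\pi_\mu Q[q],Q[q]\rangle,\qquad\langle\psi_\mu,Q[q]\rangle .
\]
Moreover, there is $F\in\cV$ such that $\pi_\mu F'(q)=\pi_\mu Q[q]$ for all $q$.
\end{lem}

\begin{proof}
The fields $c\bar u$, $c\in\C$, are admissible. Conjugation by $e^{itA}$ gives the admissible fields $ce^{-2itA}\bar u$. The admissible field
\[
\frac1m\sum_{j=0}^{m-1}e^{2\pi ij(\lambda-A)/m}\,\bar u
\]
is the projection of $\bar u$ onto the levels congruent to $\lambda$ modulo $m$. Letting $m\to\infty$ and using Lemma~\ref{rules}b), we get $\pi_\lambda\bar u\in\fa$. The flow of this field multiplies $q_\lambda$ by $e^t$ and $p_\lambda$ by $e^{-t}$.

Conjugation by such flows shows that $\cV$ is stable under the substitutions $q\mapsto q+\sum r_\lambda q_\lambda$, where the sum is finite and $r_\lambda>-1$. Thus $\cV$ contains $\int(q+\sum r_\lambda q_\lambda)^j$. Being a vector space, it contains the coefficients of this polynomial in the $r_\lambda$. The coefficients of degree $j$ are nonzero multiples of the integrals of the monomials of degree $j$ in the $q_\lambda$. So $\int Q[q]\in\cV$, and in particular $\langle\pi_\mu q,q\rangle\in\cV$.

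Apply Lemma~\ref{rules}c) to the constant fields $i\phi$ and to $g\in SL_2(\R)$. These matrices span all $2\times2$ matrices, so $(0,\psi)\in\fa$. This means that $\langle\psi,q\rangle\in\cV$.

Choose a polynomial $Q_1$ with $\partial Q_1/\partial y_\mu=Q$ and put $F=\int Q_1[q]$. Then $\pi_\mu F'(q)=\pi_\mu Q[q]$. The two remaining potentials are now given by Lemma~\ref{prod} with $L=\pi_\mu$.
\end{proof}

\subsection{Saturating states and full-dimensional shears}

From now on $u^0$ is fixed, $\Gamma=\Gamma(u^0,\cF)$ and $E_\Gamma=E\cap H_\Gamma$. We first discard the variables on which nothing depends.

Let $\Lambda\subset\Z^d$ be the group generated by the spectra of $u^0$ and of the elements of $\cF$. Let $S\subset\R^d$ be its linear span, $n=\dim S$, and
\[
\Lambda^*=\{c\in S\mid k\cdot c\in2\pi\Z\ \text{for all }k\in\Lambda\}.
\]
The group $\Gamma$ contains the translations by $\Lambda^*+S^\perp$. So the elements of $H_\Gamma$ are functions on the $n$-dimensional flat torus
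\[
M=\R^d/(\Lambda^*+S^\perp)=S/\Lambda^* .
\]
By \eqref{four}, the linear part of each $\gamma\in\Gamma$ preserves $\Lambda$, and if it is the identity on $S$, then $\gamma$ acts trivially on $M$. Hence $\Gamma$ acts on $M$ through a finite group of isometries. For asymmetric $u^0$ we have $M=\T^d$ and the action is trivial.

Let $\ft_0$ consist of the vectors of $\ft\cap S$ which are fixed by all the linear parts of $\Gamma$. For $q,p\in E_\Gamma$ let $J(q,p)$ be the orthogonal projection of $\int p\nabla q$ onto $\ft_0$. The map $J$ is bilinear, continuous and antisymmetric. For $u\in H_\Gamma$ the vector $P(u)=-2\int p\nabla q$ lies in $S$ and is fixed by the linear parts, by \eqref{four}. The space $\ft$ contains $S^\perp$ and is preserved by the linear parts. Therefore the projection of $P(u)$ onto $\ft$ lies in $\ft_0$, and
\begin{equation}\label{MJ}
\cM:=\cM(u^0,\cF)=\{(q,p)\in E_\Gamma\times E_\Gamma\mid J(q,p)=J_0\},
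\end{equation}
where $J_0=J(q^0,p^0)$ and $u^0=(q^0,p^0)$.

We identify the continuous functionals on $E_\Gamma$ with the real distributions $\xi\in H^{-s}$ such that $\xi_\lambda\in E_\Gamma$ for all $\lambda$. An example is $a\cdot\nabla q$ with $a\in\ft_0$, $q\in E_\Gamma$; it represents $a\cdot J(q,\cdot)$.

For $q\in E_\Gamma$ and a finite set $I$ of levels we consider the real-analytic map $q_I=(q_\lambda)_{\lambda\in I}:M\to\R^I$. Its \emph{fiber through $x$} is the set $q_I^{-1}(q_I(x))$.

\begin{definition}
A function $q\in E_\Gamma$ is \emph{saturating on $I$} if there is $x_0\in M$ such that $dq_I(x_0)$ is injective and the fiber of $q_I$ through $x_0$ is the orbit $\Gamma x_0$. It is \emph{saturating} if this holds for some $I$.
\end{definition}

The property depends only on $q_I$. It persists when $I$ is enlarged and when $q$ is multiplied by a nonzero number.

The proof of Main result~\ref{main1} rests on the following two propositions. If $n=0$, then $M$ is a point, $E_\Gamma=\R$, $\ft_0=0$, each $q\in E_\Gamma$ is saturating on the empty set, and both propositions are trivial. In their proofs we assume that $n\ge1$.

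\begin{proposition}[saturating states can be reached]\label{reach}
For each finite set $D$ of levels there is a state $(q,p)$ such that $u^0\go(q,p)$ and $q$ is saturating on a set disjoint from $D$.
\end{proposition}

This is proved in Section~\ref{sec:sat}.

\begin{proposition}[full-dimensional shears]\label{full}
If $q$ is saturating, then the space $W(q)=\{F'(q)\mid F\in\cV\}$ is a dense subspace of $\{w\in E_\Gamma\mid J(q,w)=0\}$.
\end{proposition}

\begin{proof}
The inclusion follows from Proposition~\ref{inv}, since $(q,0)\go(q,F'(q))$. Let a functional $\xi$ on $E_\Gamma$ vanish on $W(q)$. By the Hahn--Banach theorem it suffices to show that $\xi=a\cdot\nabla q$ with $a\in\ft_0$.

i) Let $I$ and $x_0$ be as in the Definition. For a function $Q$ on $\R^I$ put $\delta Q=\sum_{\lambda\in I}(\partial Q/\partial y_\lambda)[q]\,\xi_\lambda$. If $Q$ is a polynomial, then Lemma~\ref{pot} gives
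\[
\int\delta Q=0,\qquad\langle\pi_\mu Q[q],\delta Q\rangle=0,\qquad\langle\psi_\mu,\delta Q\rangle=0 .
\]
Multiply the second equality by $\mu$ and sum over $\mu$; the sum is finite. We obtain
\begin{equation}\label{three}
\int_M\delta Q=0,\qquad\int_M\nabla(Q[q])\cdot\nabla\delta Q=0,\qquad\int_M\psi_\mu\,\delta Q=0 .
\end{equation}
By $C^2$-approximation on compact sets, \eqref{three} holds for all smooth $Q$.

ii) We localize near $x_0$. An isometry of $M$ which preserves $q_I$ and fixes $x_0$ is the identity, because $dq_I(x_0)$ is injective. Using this and the compactness of $M$, choose a small open ball $\Omega$ around $x_0$ such that $q_I$ embeds $\Omega$, the images of $\Omega$ under the distinct isometries induced by $\Gamma$ are disjoint, and $q_I^{-1}(q_I(\Omega))=\Gamma\Omega$. Then $\Sigma=q_I(\Omega)$ is a closed submanifold of the open set $U=\R^I\setminus q_I(M\setminus\Gamma\Omega)$.

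For $Q\in C_c^\infty(U)$ the integrands in \eqref{three} are $\Gamma$-invariant and supported in $\Gamma\Omega$. So we may replace $M$ by $\Omega$ there. Each $f\in C_c^\infty(\Omega)$ equals $Q[q]$ on $\Omega$ for some such $Q$.

Let $\zeta\in C^\infty(U)$ vanish on $\Sigma$. The first equality in \eqref{three}, applied to $\zeta Q$, gives $\int_\Omega f\,\delta\zeta=0$ for all $f$. Thus $\delta\zeta=0$ on $\Omega$ for each such $\zeta$, that is, $\xi_I$ is tangent to $\Sigma$. Hence there is a smooth field $Z:\Omega\to S$ with
\[
\xi_I=Z\cdot\nabla q_I,\qquad\delta Q=Z\cdot\nabla f\qquad\text{on }\Omega .
\]

iii) The first equality in \eqref{three} now gives $\operatorname{div}Z=0$. The second one gives
\[
0=\int_\Omega\nabla f\cdot\nabla(Z\cdot\nabla f)=\int_\Omega(DZ\,\nabla f)\cdot\nabla f .
\]
Take $f=\chi(x)\cos(r\eta\cdot x)$ with $\chi\in C_c^\infty(\Omega)$, $\eta\in S$, divide by $r^2$ and let $r\to\infty$. We find that $DZ$ is skew-symmetric. So $Z$ is a Killing field, $Z=a+Cx$ with constant $a$ and $C$.

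By analyticity $\xi_I=(a+Cx)\cdot\nabla q_I$ on the whole space $S$. Comparing the values at $x_0$ and $x_0+c$, $c\in\Lambda^*$, we get $dq_I(x_0)Cc=0$. Hence $C=0$. The vector $a$ is determined by $\xi_I(x_0)=dq_I(x_0)a$, so it does not change when $I$ is enlarged. Therefore $\xi=a\cdot\nabla q$.

iv) Let $O$ be the linear part of $\gamma\in\Gamma$. The invariance of $\xi_I$ and $q_I$ gives $dq_I(x_0)O^{-1}a=dq_I(x_0)a$, so $Oa=a$. The third equality in \eqref{three} gives $a\cdot\nabla\psi_\mu=0$ on $\Omega$, hence everywhere, for all $\mu$ and $\psi\in\Psi$. Thus $a\in\ft_0$.
\end{proof}

Together with \eqref{shear} and \eqref{MJ} this gives

\begin{corollary}\label{move}
If two states $u,\tilde u\in\cM$ have the same real part, or the same imaginary part, and this part is saturating, then $u\go\tilde u$.
\end{corollary}

\section{Controllability proofs (Main result 1)}\label{sec:proof}

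The inclusions $\overline{\cA_{T,u^0}}\subset\cM\subset H_\Gamma$ are contained in Proposition~\ref{inv}. For the converse statements we need a supply of saturating functions.

\begin{lem}\label{dense}
Let $\mathcal Y\subset E_\Gamma$ be a nonempty closed affine subspace of finite codimension, and let $\cL$ be a finite-dimensional space of real distributions. Then the saturating $q\in\mathcal Y$ such that
\begin{equation}\label{trans}
a\cdot\nabla q\notin\cL\qquad\text{for all }a\in\ft_0\setminus\{0\}
\end{equation}
are dense in $\mathcal Y$.
\end{lem}

\begin{proof}
We may assume that $n\ge1$. Write $\mathcal Y=\Theta^{-1}(y)$, where $\Theta:E_\Gamma\to\R^m$ is linear, continuous and onto. Trigonometric polynomials are dense in $E_\Gamma$. So $\Theta$ has a linear right inverse $\Xi$ with values among them, and they are dense in $\mathcal Y$. Fix a trigonometric polynomial $q^1\in\mathcal Y$. Put $E_I=\bigoplus_{\lambda\in I}\pi_\lambda E$, and choose a finite set $D$ such that $E_D$ contains $q^1$ and the range of $\Xi$.

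By Proposition~\ref{reach} there are infinitely many pairwise disjoint sets $I$, disjoint from $D$, for each of which some $w\in E_I\cap E_\Gamma$ is saturating on $I$. The spaces $E_I$ are independent, so one of them meets the finite-dimensional space $\cL+E_D$ only at $0$. With the corresponding $w$ and with $t\ne0$ put
\[
q=q^1+t(w-\Xi\Theta w)\in\mathcal Y .
\]
Since $q_I=tw_I$, the function $q$ is saturating. If $a\in\ft_0$ and $a\cdot\nabla q\in\cL$, then $a\cdot\nabla w\in E_I\cap(\cL+E_D)=\{0\}$. As $dw_I$ is injective at some point, $a=0$. It remains to let $t\to0$.
\end{proof}

\subsection{Approximate controllability}\label{ss:approx}

Let $(\tilde q,\tilde p)\in\cM$. By Propositions~\ref{reach} and \ref{inv} we have $u^0\go(q,p)\in\cM$ with a saturating $q$.

Apply Lemma~\ref{dense} with $\mathcal Y=\{w\mid J(w,\tilde p)=J_0\}$ and $\cL=\{a\cdot\nabla q\mid a\in\ft_0\}$. We get a saturating $q^*\in\mathcal Y$, as close to $\tilde q$ as we wish. If $a,a^*\in\ft_0$ and $a\cdot\nabla q+a^*\cdot\nabla q^*=0$, then $a^*=0$ by \eqref{trans}, and $a=0$ since $q$ is saturating. Hence the map
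\[
E_\Gamma\to\ft_0\times\ft_0,\qquad w\mapsto(J(q,w),J(q^*,w)),
\]
is onto. By Lemma~\ref{dense} there is a saturating $p^*$ with $J(q,p^*)=J(q^*,p^*)=J_0$. Corollary~\ref{move} gives
\[
(q,p)\go(q,p^*)\go(q^*,p^*)\go(q^*,\tilde p).
\]
Letting $q^*\to\tilde q$, we conclude that
\begin{equation}\label{all}
u^0\go\tilde u\qquad\text{for each }\tilde u\in\cM .
\end{equation}
By Corollary~\ref{time} this proves item i). \qed

\subsection{Controllability in finite-dimensional projections}

Given $\Pi$, define $\Theta w=(\Pi(w,0),\Pi(0,w))$ for $w\in E_\Gamma$, and identify the range of $\Theta$ with $\R^m$. On $H_\Gamma$ the value $\Pi(q,p)$ is determined by $(\Theta q,\Theta p)$. So it suffices to attain a state with $(\Theta q,\Theta p)=y$, for any given $y=(y_1,y_2)\in\R^{2m}$.

Let $\cL$ be the span of the components of $\Theta$. If $q\in E_\Gamma$ satisfies \eqref{trans}, then the map $(\Theta,J(q,\cdot)):E_\Gamma\to\R^m\times\ft_0$ is onto. By Lemma~\ref{dense} we can therefore choose first $q^*$ and then $p^*$, both saturating and satisfying \eqref{trans}, such that
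\[
\Theta q^*=y_1,\qquad\Theta p^*=y_2,\qquad J(q^*,p^*)=J_0 .
\]
The map $\Theta$ sends the kernel of $J(q^*,\cdot)$ onto $\R^m$. By Proposition~\ref{full} it sends $W(q^*)$ onto $\R^m$, and likewise $W(p^*)$. Choose $F_j,G_j\in\cV$ such that $\Theta F_j'(q^*)$ and $\Theta G_j'(p^*)$ both equal the $j$-th basis vector of $\R^m$. For $b\in\R^{2m}$ put
\[
q(b)=q^*+\sum_{j=1}^mb_jG_j'(p^*),\qquad p(b)=p^*+\sum_{j=1}^mb_{m+j}F_j'(q(b)).
\]
Then $(\Theta q(b),\Theta p(b))=y+b+O(|b|^2)$. Let $B$ be a closed ball centered at $0$, of a radius $\rho$ so small that the remainder does not exceed $\rho/2$ on $B$.

By \eqref{all} and the admissibility of the shear fields, the constant family $u^0$ satisfies $u^0\go(q(\cdot),p(\cdot))$. Corollary~\ref{time} provides controls $V_b$ on $[0,T]$ such that the value $f(b)$ of $(\Theta q,\Theta p)$ at the end-point is continuous in $b$ and $|f(b)-y-b|\le\rho$. By the Brouwer theorem the map $b\mapsto b+y-f(b)$ has a fixed point in $B$. At this point $f(b)=y$, which proves item ii). \qed

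\section{Uniform control and arbitrary sets of modes (Main result 2)}\label{sec:modes}

Let $e_1,\dots,e_d$ be the standard basis of $\Z^d$. Suppose that the $2d$ numbers $|\hat u(\pm e_j)|$ are nonzero and pairwise distinct. If $x\mapsto Ox+c$ preserves $u$, then \eqref{four} gives first $O=\mathrm{Id}$ and then $c\in2\pi\Z^d$. So the asymmetric states contain an open dense set.

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $\cF=\R$ and $\ft=\R^d$. If $u^0$ is asymmetric, then $H_\Gamma=H$, and i), ii) follow from Main result~\ref{main1}.

For iii), take a trigonometric polynomial $w$ and write $P(u^0)-P(w)=\sum_j\epsilon_jc_je_j$ with $c_j\ge0$, $\epsilon_j=\pm1$. For large integers $m$ the function
\[
w+\sum_j(c_j/m)^{1/2}e^{i\epsilon_jmx_j}
\]
has the momentum $P(u^0)$, and its distance from $w$ in $H^\sigma$ is $O(m^{\sigma-1/2})$. With i), this gives the density for $\sigma<1/2$. The density in $H^{1/2}$ fails because $P$ is continuous and nonconstant on that space.

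If $u^0$ is not asymmetric, then some $e^{ix_j}$ is not $\Gamma$-invariant. So $\pi_1(\cA_{T,u^0})$ lies in a proper subspace of $\pi_1H$.
\end{proof}

\begin{proof}[Proof of Main result~\ref{main2}]
The Galilean transformations $\cG_t$ are automorphisms of $H$. They commute with $N$, satisfy $\cG_t=e^{itA}\cG_0e^{-itA}$, and map $\cF_0$ onto $\mathrm{Span}_\C\{e^{ik\cdot x}\mid k\in\cK\}$. By the Duhamel formula, $w(t)$ is a mild solution with the source term $V(t)$ if and only if $\cG_tw(t)$ is a mild solution with the source term $\cG_tV(t)$. Since $1\in\cF_0$, both formulas follow from Main result~\ref{main1}.

If $\cG_0^{-1}u^0$ is asymmetric, then $H_\Gamma=H$; this gives i). For $\cF_0$ the space $\ft$ is the orthogonal complement of $\Lambda_\cK$. If $\ft\ne0$, then $\cM(\cG_0^{-1}u^0,\cF_0)\ne H$ for all $u^0$. If $\ft=0$, this set equals $H_\Gamma$. This gives ii).

If $\Lambda_\cK=\Z^d$, then by \eqref{four} only the translations by $2\pi\Z^d$ preserve each element of $\cF_0$, so $H_\Gamma=H$ for all $u^0$. If $\Lambda_\cK\ne\Z^d$ and $u^0=0$, then the elements of $H_\Gamma$ have their spectra in $\Lambda_\cK$, so $H_\Gamma\ne H$. This gives iii).
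\end{proof}

\section{Saturating states: proof of Proposition~\ref{reach}}\label{sec:sat}

Let $\cO$ be the orbit of $u^0$ under the group generated by the shears \eqref{shear}. For $u\in\cO$ we have both $u^0\go u$ and $u\go u^0$. By Proposition~\ref{inv},
\begin{equation}\label{stab}
\Gamma(u,\cF)=\Gamma\qquad\text{for all }u\in\cO .
\end{equation}
We shall find the required state in $\cO$. In this Section $\ell$ denotes a real distribution on $M$ with finite support.

\begin{lem}[changing one level]\label{one}
Let $(q,p)\in\cO$ and let $\mu$ be a level. Suppose that $\ell$ is nonzero on one of the functions
\begin{equation}\label{list}
q_\mu,\qquad p_\mu,\qquad\psi_\mu\ \ (\psi\in\Psi),\qquad\pi_\mu Q[q]\ \ (Q\text{ a polynomial}).
\end{equation}
Then there is $(\tilde q,\tilde p)\in\cO$ with $\ell(\tilde q_\mu)\ne0$ and $\tilde q_\lambda=q_\lambda$ for all $\lambda\ne\mu$.
\end{lem}

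\begin{proof}
Add $F'(q)$ to $p$, where $F\in\cV$, and then add $t\pi_\mu p$ to $q$. Only the level $\mu$ of $q$ changes, and it becomes $q_\mu+t(p_\mu+\pi_\mu F'(q))$. By Lemma~\ref{pot}, $\pi_\mu F'(q)$ can be $0$, any $\psi_\mu$, or any $\pi_\mu Q[q]$. So $\ell$ cannot vanish on the result for all $t$ and $F$.
\end{proof}

\begin{lem}[infinitely many levels are available]\label{many}
Let $q\in E_\Gamma$ and let $q_I$ be nonconstant. The set of levels $\mu$ such that $\ell(\pi_\mu Q[q])\ne0$ for some polynomial $Q$ on $\R^I$ is either empty or infinite. In particular, it is infinite if $\ell(q_\lambda)\ne0$ for some $\lambda\in I$.
\end{lem}

\begin{proof}
Suppose that the set is finite and contains $\mu_0$. Take a polynomial $h$ of one variable which equals $1$ at $\mu_0$ and vanishes on the rest of the set. There is a trigonometric polynomial $\kappa$ such that
\[
\ell\big(h(A)Q[q]\big)=\ell(\pi_{\mu_0}Q[q])=\int_M\kappa\,Q[q]
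\]
for all polynomials $Q$ on $\R^I$, and hence for all smooth $Q$. As a functional of $Q$, the left-hand side is a distribution with finite support. The right-hand side is a signed measure without atoms, since the fibers of a nonconstant analytic map have measure zero. So both vanish, which contradicts the choice of $\mu_0$. For the last claim take $Q=y_\lambda$ and $\mu=\lambda$.
\end{proof}

Let $u=(q,p)\in\cO$, let $I$ be a finite set of levels and let $x\in M$. We call the triple $(u,I,x)$ \emph{regular} if $dq_I$ is injective at each point of the fiber of $q_I$ through $x$. This fiber is then finite, and its cardinality is the \emph{multiplicity} of the triple.

\begin{lem}\label{regular}
Regular triples exist.
\end{lem}

\begin{proof}
Choose a basis $k_1,\dots,k_n$ of $S$ from the spectra of $q^0$, $p^0$ and the elements of $\Psi$. The orbit $\cO$ contains states with $q=q^0+t(p^0+\psi)$, for all $t\in\R$ and $\psi\in\Psi$. For generic $(t,\psi)$ all the $\hat q(k_j)$ are nonzero. Fix such a state and start with $I=\{|k_1|^2,\dots,|k_n|^2\}$. Choose $x$ such that the numbers $z_k=\hat q(k)e^{ik\cdot x}$ are pairwise distinct as $k$ runs over the spectra of the $q_\lambda$, $\lambda\in I$.

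Suppose that $dq_I(x)v=0$ for some $v\in S\setminus\{0\}$. Take $j$ with $k_j\cdot v\ne0$ and put $\lambda=|k_j|^2$. A sum of $m$ vectors of length $\sqrt\lambda$ has the length $m\sqrt\lambda$ only if the vectors coincide. Therefore
\[
\partial_v\,\pi_{m^2\lambda}(q_\lambda^m)(x)=im\sum_k(k\cdot v)z_k^m,
\]
where $k$ runs over the spectrum of $q_\lambda$. By the Vandermonde determinant this is nonzero for arbitrarily large $m$. Take such an $m$ with $\mu=m^2\lambda\notin I$. Apply Lemma~\ref{one} with $\ell(f)=\partial_vf(x)$, and add $\mu$ to $I$. The previous components of $q_I$ do not change, and the kernel of $dq_I(x)$ decreases. After at most $n$ steps $dq_I(x)$ is injective.

The set $\mathcal C$ where $dq_I$ is not injective is now a proper analytic subset of $M$, so it has measure zero. Hence $q_I(\mathcal C)$ has zero $n$-dimensional Hausdorff measure, while $q_I(M)$ has positive measure. Any point whose image is not in $q_I(\mathcal C)$ gives a regular triple.
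\end{proof}

\begin{lem}[copying to other levels]\label{copy}
Let $(u,I,x)$ be regular, with the fiber $\Phi$, and let $D\supset I$ be a finite set of levels. Then there is a regular triple $(\tilde u,I',x)$ such that $I'\cap D=\emptyset$, $\tilde q_I=q_I$, and the fiber of $\tilde q_{I'}$ through $x$ is contained in $\Phi$.
\end{lem}

\begin{proof}
Start with $\tilde u=u$ and $I'=\emptyset$. Whenever $\ell(q_\lambda)\ne0$ for some $\lambda\in I$, Lemmas~\ref{many} and \ref{one} permit the following step: change $\tilde q$ at one level $\mu\notin D\cup I'$ so that $\ell(\tilde q_\mu)\ne0$, and add $\mu$ to $I'$.

As long as the fiber of $\tilde q_{I'}$ through $x$ contains a point $y\notin\Phi$, make the step with $\ell(f)=f(x)-f(y)$. The fibers strictly decrease. They are zero sets of ideals in the ring of trigonometric polynomials on $M$, which is Noetherian. So the process stops.

Next, as long as $d\tilde q_{I'}(y)v=0$ for some $y\in\Phi$ and $v\ne0$, make the step with $\ell(f)=\partial_vf(y)$. This is allowed because $dq_I(y)v\ne0$. At most $n|\Phi|$ such steps are needed.
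\end{proof}

\begin{proof}[Proof of Proposition~\ref{reach}]
i) Let $\nu$ be the least multiplicity of a regular triple. Apply Lemma~\ref{copy} to a triple of multiplicity $\nu$. We obtain $u=(q,p)\in\cO$, a point $x_0$ and disjoint sets $I,I'$, with $I'\cap D=\emptyset$, such that $(u,I,x_0)$ and $(u,I',x_0)$ are regular. By minimality they have the same fiber $\{y_1,\dots,y_\nu\}$.

Take disjoint neighborhoods $U_j$ of the points $y_j$ on which $q_I$ and $q_{I'}$ are embeddings. By compactness, for $x$ in a small ball $\Omega$ around $x_0$ the fibers of $q_I$ and $q_{I'}$ through $x$ lie in $\bigcup U_j$. So the triples $(u,I,x)$, $(u,I',x)$ and $(u,I\cup I',x)$ are regular, and their fibers have at most one point in each $U_j$. By minimality they have exactly one. The third fiber is the intersection of the first two, so all three coincide. Denote their points by $y_j(x)\in U_j$. The maps $y_j(\cdot)=(q_I|_{U_j})^{-1}\circ q_I$ are smooth on $\Omega$.

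ii) We claim that, for every level $\mu$, each function \eqref{list} takes the same value at $x\in\Omega$ and at $y_j(x)$. Suppose not, and apply Lemma~\ref{one} with $\ell(f)=f(x)-f(y_j(x))$ to get a state $\tilde u$. One of the sets $I,I'$ does not contain $\mu$; call it $I''$. Then $\tilde q_{I''}=q_{I''}$, and $(\tilde u,I''\cup\{\mu\},x)$ is a regular triple of multiplicity less than $\nu$. This is a contradiction.

iii) The functions
\[
\nabla q_\lambda\cdot\nabla q_{\lambda'}=\tfrac12(\lambda+\lambda'-A)(q_\lambda q_{\lambda'})
\]
are finite linear combinations of the functions \eqref{list}. So they agree at $x$ and $y_j(x)$. For $L=dq_I(x)$ and $L_j=dq_I(y_j(x))$ this means that $LL^{\mathsf T}=L_jL_j^{\mathsf T}$. On the other hand $L=L_j\,dy_j(x)$, and $L_j$ is injective. Hence $dy_j(x)$ is orthogonal for all $x\in\Omega$. Thus $y_j(\cdot)$ lifts to the restriction of a Euclidean motion $\gamma_j$ of $S$. Extend $\gamma_j$ to $\R^d$ by the identity on $S^\perp$.

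By ii) and analyticity, $\gamma_j$ preserves all the functions $q_\mu,p_\mu,\psi_\mu$. So it preserves $u$ and each element of $\cF$, and $\gamma_j\in\Gamma$ by \eqref{stab}. The fiber of $q_{I'}$ through $x_0$ is therefore contained in $\Gamma x_0$. The opposite inclusion holds because $q\in E_\Gamma$. Hence $q$ is saturating on $I'$.
\end{proof}

\section{Appendix: some proofs}

\subsection{Proof of Lemma~\ref{limit}}
Let $u(t)=e^{tX}w$ and let $u_j$ be the solution of the $j$-th equation. As long as $u_j$ exists,
\[
u_j(t)-u(t)=\rho_j(t)+\int_0^te^{i\eps_j(t-\tau)A}\big(X_j(u_j(\tau))-X_j(u(\tau))\big)d\tau,
\]
where
\[
\rho_j(t)=(e^{i\eps_jtA}-\mathrm{Id})w+\int_0^t\big(e^{i\eps_j(t-\tau)A}X_j(u(\tau))-X(u(\tau))\big)d\tau .
\]
The set $u([0,1])$ is compact, $X_j\to X$ uniformly on it, and the group is strongly continuous. Hence $\rho_j\to0$ uniformly on $[0,1]$. Let $C$ be a common Lipschitz constant of the $X_j$ on the $1$-neighborhood of $u([0,1])$. While $u_j$ stays in this neighborhood, the Gronwall inequality gives $\|u_j(t)-u(t)\|\le e^C\sup\|\rho_j\|$. So for large $j$ the solution cannot leave the neighborhood. It exists on $[0,1]$ and converges to $u$. \qed

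\subsection{Proof of Lemma~\ref{trotter}}
Let $u(t)=R^{X+Y}_tw$, $h=T/j$ and $\mathcal R_h=e^{hY}R^X_h$. Fix a ball which contains the $1$-neighborhood of $u([0,T])$. By the Gronwall inequality, for small $h$ the map $\mathcal R_h$ is defined on this ball and has there a Lipschitz constant $1+Ch$, with $C$ independent of $h$. By the Duhamel formula and strong continuity, both $\mathcal R_hz$ and $R_h^{X+Y}z$ equal
\[
e^{i\eps hA}z+h(X+Y)(z)+o(h),
\]
uniformly for $z$ in the compact set $u([0,T])$. So the errors $\delta_l=\|\mathcal R_h^lw-u(lh)\|$ satisfy $\delta_0=0$ and $\delta_{l+1}\le(1+Ch)\delta_l+o(h)$ as long as $\delta_l\le1$. Hence $\max_{l\le j}\delta_l\le e^{CT}j\,o(h)\to0$. \qed

\begin{thebibliography}{99}

\bibitem{AS05} A.~Agrachev, A.~Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005), 108--152.

\bibitem{AS06} A.~Agrachev, A.~Sarychev, \emph{Controllability of 2D Euler and Navier--Stokes equations by degenerate forcing}, Comm. Math. Phys. 265 (2006), 673--697.

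\bibitem{ABBCR} C.~Arenz, D.~I.~Bondar, D.~Burgarth, C.~Cormick, H.~Rabitz, \emph{Amplification of quadratic Hamiltonians}, arXiv:1806.00444.

\bibitem{BP} K.~Beauchard, E.~Pozzoli, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms}, arXiv:2410.02383.

\bibitem{BDP} R.~Buffe, A.~Duca, H.~Parada, \emph{Saturation on compact manifolds via Stone--Weierstrass type theorem, and forced nonlinear PDEs}, arXiv:2610.29914.

\bibitem{CXZ} Y.~Chen, S.~Xiang, Z.~Zhang, \emph{Exponential mixing for nonlinear Schr\"odinger equations perturbed by bounded degenerate noise}, arXiv:2604.05911.

\bibitem{DN} A.~Duca, V.~Nersesyan, \emph{Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation}, J. Eur. Math. Soc. 27 (2025).

\bibitem{GHM} N.~E.~Glatt-Holtz, D.~P.~Herzog, J.~C.~Mattingly, \emph{Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations}, Ann. PDE 4 (2018); arXiv:1706.01997.

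\bibitem{JK} V.~Jurdjevic, I.~Kupka, \emph{Polynomial control systems}, Math. Ann. 272 (1985), 361--368.

\bibitem{LMR} S.~Lin, R.~A.~E.~Mendes, M.~Radeschi, \emph{Manifold submetries from compact homogeneous spaces}, arXiv:2512.16606.

\bibitem{LLS} R.~Liu, K.~Lu, L.~Shi, \emph{Polynomial mixing for the 3D damped cubic nonlinear Schr\"odinger equation with degenerate noise}, arXiv:2609.08645.

\bibitem{MR} R.~A.~E.~Mendes, M.~Radeschi, \emph{Laplacian algebras, manifold submetries and the Inverse Invariant Theory Problem}, arXiv:1908.05796.

\bibitem{Ner} V.~Nersesyan, \emph{The complex Ginzburg--Landau equation perturbed by a force localised both in physical and Fourier spaces}, arXiv:2103.06493.

\bibitem{Poz} E.~Pozzoli, \emph{Small-time global approximate controllability of bilinear wave equations}, J. Differential Equations 388 (2024); arXiv:2305.11794.

\bibitem{Sar} A.~Sarychev, \emph{Controllability of the cubic Schroedinger equation via a low-dimensional source term}, Math. Control Relat. Fields 2 (2012), 247--270; arXiv:1105.1728.

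\end{thebibliography}
\end{document}
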